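# A POISSON BOUND ON THE BINDING CONSTRAINTS IN MULTIVARIATE ALLOCATION WITH RANDOM TOLERANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bethel (1986) reported that a multivariate optimum allocation is usually fixed by two or three variance constraints, and that a pairwise search finds it quickly. This paper proves versions of both observations when the variance tolerances are random, with a density satisfying a growth condition of order $r$. For any population, sort the binding variables into as few groups as possible so that the variance profiles in a group lie within chi-square distance $d$ of one another. The number of binding constraints minus the number of groups then obeys a Poisson bound with mean $(r+1)d/4$, and the Poisson law is attained in a limit. When the profiles at the optimum have bounded chi-square norm, a modified pairwise search with exact steps identifies the binding constraints and converges geometrically, except on an event of prescribed small probability. Neither bound involves the number of variables or of strata.

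Keywords: Binding constraints, convex programming, smoothed analysis, stratified sampling.

## SUMMARY

A survey may impose precision requirements on hundreds of variables, yet few of them tend to be met with equality by the cheapest allocation. This is not true of every problem. Specially chosen tolerances can make all the constraints bind, even for nearly identical variables.

This report shows that such cases are rare when the tolerances contain some randomness. As an illustration, ignore finite population corrections and bounds on the sample sizes. Suppose that the ratio of the standard deviations of any two variables changes by at most a factor of two across the strata. Suppose also that the tolerances are independent, each uniform between zero and an arbitrary limit. Then the expected number of binding constraints is at most 2.125, however large the survey.

The report also gives a form of Bethel's algorithm which respects bounds on the sample sizes. Under assumptions of the same kind, the number of cycles it needs does not grow with the size of the survey.

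## INTRODUCTION

Multivariate allocation has been treated as a convex program at least since Kokan and Khan (1967), and is commonly solved by the methods of Bethel (1986, 1989) and Chromy (1987). Bethel (1986) attributed the efficiency of his line search partly to the small number of constraints that matter, but did not bound that number. With $p$ variables and $L$ strata, general theory gives $\min(p,L)$ for nondegenerate problems.

Bounds free of the dimension are known for approximate solutions (Clarkson, 2010; Adiprasito, Bárány, Mustafa and Terpai, 2020). Chen, Peng and Zhang (2013) proved exact sparsity for quadratic programs on a simplex when the matrix has independent, identically distributed entries. As to speed, Luo and Tseng (1992) proved geometric convergence of coordinate methods with constants depending on the data. Mazumder and Wang (2023) analyzed cyclic searches toward the vertices of a polytope, with bounds depending on the number of vertices. Garber (2020) obtained a rate governed by the dimension of the optimal face, a complementarity margin and a growth constant, all taken as given. In this paper the corresponding three quantities are bounded. The viewpoint is the smoothed analysis of Spielman and Teng (2004), with the tolerances random and the population fixed.

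Let $a_{ji}=W_i^2S_{ij}^2$, where $W_i$ is the weight of stratum $i$ and $S_{ij}^2$ is the variance of variable $j$ in it. Assume that $A=(a_{ji})$ has no zero row or column. Given $c_i>0$, $v_j>0$ and $0\le m_i<N_i\le\infty$, the problem is to minimize $C(n)=\sum_i c_in_i$ over real $n$, subject to

$$V_j(n)=\sum_{i=1}^L a_{ji}\Big(\frac1{n_i}-\frac1{N_i}\Big)\le v_j\quad(1\le j\le p),\qquad m_i\le n_i\le N_i. \tag{1}$$

The conventions are $0/0=0\cdot\infty=0$ and $a/0=\infty$ for $a>0$. The case $m_i=0$, $N_i=\infty$ will be called the *classical model*.

Say that the tolerances have *order* $r>0$ if $v$ has a density $\rho$ on $(0,\infty)^p$ such that

$$\rho(v)\prod_j v_j^{1-r}\ \text{ is nonincreasing in each coordinate.} \tag{2}$$

For example, take any nominal values $\bar v_j$ and set $v_j=\bar v_jU_j^{1/r}$, with the $U_j$ independent and uniform on $(0,1)$. For large $r$ this tightens each tolerance by a fraction of about $1/r$. Independent gamma or Weibull tolerances of shape at most $r$ also qualify. So do mixtures of these laws, and independence is not required.

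In the variables $x_i=1/n_i$ the constraints are linear and the cost is strictly convex. There is thus a unique optimum $n^*>0$, with cost $C^*$. For $\lambda\ge0$ define

$$G(\lambda)=\min_{m\le n\le N}\Big\{C(n)+\sum_j\lambda_j\big(V_j(n)-v_j\big)\Big\}.$$

The minimum is attained at

$$n_i(\lambda)=\operatorname{median}\Big\{m_i,\ \big((A'\lambda)_i/c_i\big)^{1/2},\ N_i\Big\}. \tag{3}$$

Always $G(\lambda)\le C^*$. By the Kuhn–Tucker theorem there is a $\lambda^*$ with $G(\lambda^*)=C^*$ and $n(\lambda^*)=n^*$. It vanishes outside the binding set $B=\{j:V_j(n^*)=v_j\}$. Write $K=|B|$, and let $F=\{i:m_i<n_i^*<N_i\}$. Put

$$w_i=\frac{c_in_i^*}{C^*},\qquad P_{ji}=\frac{a_{ji}}{n_i^*v_j},\qquad \alpha_j=\frac{\lambda_j^*v_j}{C^*},\qquad b_i^*=\sum_j\alpha_jP_{ji}.$$

The vector $w$ gives the shares of the cost, and the row $P_j$ will be called the *profile* of variable $j$. By (3), $b_i^*>w_i$ only if $n_i^*=N_i$, and $b_i^*<w_i$ only if $n_i^*=m_i$. Hence

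$$\sum_j\alpha_j=\sum_i b_i^*(1-n_i^*/N_i)\le1. \tag{4}$$

The function $f(x)=\log\sum_i c_i/x_i$ is also strictly convex. Indeed, if the coordinates are rescaled to equal one at a given point, its Hessian there is $2D_w-ww'$, which is positive definite. Here $w$ holds the cost shares at that point and $D_w=\operatorname{diag}(w)$. The multipliers for minimizing $f$ are $\lambda^*/C^*$. Therefore, as functions of $v$,

$$C^*\text{ and }\log C^*\text{ are convex, with subgradients }-\lambda^*\text{ and }-\lambda^*/C^*. \tag{5}$$

The next section bounds $K$. The two sections after it treat the algorithm, and the one after those expresses the results directly in terms of the stratum variances.

## THE NUMBER OF BINDING CONSTRAINTS

The idea is as follows. If two similar variables both bind, a slight change in their tolerances moves a large amount of weight from one to the other. By (4) the total weight is at most one, so this cannot happen often.

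For $j,l\in B$ define

$$d_{jl}=\sum_{i\in F}\frac{(P_{ji}-P_{li})^2}{w_i}+\Big(\sum_{i\in F}(P_{ji}-P_{li})\Big)^2.$$

In the classical model the binding profiles are probability vectors and the second term is zero. Let $M_d$ be the least number of groups into which $B$ can be divided so that $d_{jl}\le d$ within each group.

For almost every $v$ the submatrix $A_{BF}$ has full row rank. To see this, fix a *pattern*, meaning the set $B$ and the sets of strata at their lower and upper bounds. For that pattern $v_B=A_{BF}x_F+\text{constant}$, so a deficient rank confines $v$ to a proper affine subspace. There are finitely many patterns.

When the rank is full, $\lambda^*$ is unique and the $K\times K$ matrix

$$Q=P_{BF}\,(2D_{w_F}-w_Fw_F')^{-1}P_{BF}'$$

is positive definite. An empty determinant is taken to be one.

Two facts about $Q$ are needed. They are proved after the main theorem has been drawn from them.

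**Theorem 1.** If the tolerances have order $r$, then for all $s>0$

$$E\det(I+sQ^{-1})\le e^{(r+1)s}.$$

**Theorem 2.** If $A_{BF}$ has full row rank, then for all $s,d>0$

$$\det(I+sQ^{-1})\ge(1+4s/d)^{K-M_d}.$$

**Theorem 3.** Consider any problem (1) with tolerances of order $r$. Let $d>0$ and $t=(r+1)d/4$. Then

$$E\,\zeta^{K-M_d}\le e^{t(\zeta-1)}\qquad\text{for all }\zeta\ge1. \tag{6}$$

In particular $EK\le EM_d+t$, and $\Pr(K-M_d\ge k)\le e^{-t}(et/k)^k$ for $k\ge t$.

Proof: Apply Theorems 1 and 2 with $s=(\zeta-1)d/4$. Differentiating at $\zeta=1$ gives the bound on the mean. Markov's inequality with $\zeta=k/t$ gives the tail bound. ∎

The term $M_d$ cannot be omitted. In the classical model with $A$ diagonal, every constraint binds whatever the tolerances. The right side of (6) is the generating function of the Poisson law with mean $t$, and the next result shows that it is sharp.

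**Theorem 4.** Let $t>0$ and $p\ge2$. There is a sequence of classical problems, with tolerances of order $r$ and numbers $d$ varying along the sequence, such that $M_d=1$ always and $(r+1)d/4\to t$. Along it, $K-1$ converges in law to $\min(Y,p-1)$, where $Y$ is Poisson with mean $t$.

The proof of Theorem 1 moves each point along the gradient of a convex function and measures the change in volume. This device underlies the Steiner formula for Hessian measures (Colesanti and Hug, 2000). A related volume argument is used in ecology to explain why similar species rarely coexist (Meszéna, Gyllenberg, Pásztor and Metz, 2006).

Proof of Theorem 1: Work on the set where $A_{BF}$ has full row rank. Put $\ell=\lambda^*/C^*$ and define a map $T$ by

$$T_j(v)=\frac{v_j}{1+s\alpha_j},\qquad\text{that is,}\qquad \frac1{T_j(v)}=\frac1{v_j}+s\ell_j.$$

This map is one-to-one. For if $T(v)=T(\tilde v)$, then $s(\ell_j-\tilde\ell_j)=(v_j-\tilde v_j)/(v_j\tilde v_j)$, and (5) gives

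$$0\ge s(\ell-\tilde\ell)'(v-\tilde v)=\sum_j\frac{(v_j-\tilde v_j)^2}{v_j\tilde v_j}.$$

The set of $v$ with a given pattern is semialgebraic, hence measurable. On it, $(x_F,\ell_B)$ solves

$$\nabla_Ff(x)+A_{BF}'\ell_B=0,\qquad V_B=v_B,$$

with the other coordinates of $x$ fixed. Strict convexity and full rank make this solution unique. By the implicit function theorem it extends smoothly to an open neighborhood of the set. Differentiation yields

$$\frac{\partial\ell_B}{\partial v_B}=-\big(A_{BF}(\nabla^2_{FF}f)^{-1}A_{BF}'\big)^{-1}=-D_{v_B}^{-1}Q^{-1}D_{v_B}^{-1}.$$

Since $T_j=v_j$ for $j\notin B$, the Jacobian determinant of the extended map is

$$\det(I+sQ^{-1})\prod_j(1+s\alpha_j)^{-2}.$$

The images of different patterns are disjoint. Changing variables on each pattern and adding gives, for any probability density $\rho$,

$$\int\rho(T(v))\,\det(I+sQ^{-1})\prod_j(1+s\alpha_j)^{-2}\,dv\le1. \tag{7}$$

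By (2), $\rho(T(v))\ge\rho(v)\prod_j(1+s\alpha_j)^{1-r}$. By (4), $\prod_j(1+s\alpha_j)\le e^s$. Substituting these in (7) proves the theorem. ∎

The derivation of (7) is not special to sampling. It uses only that the constraints are linear, that the minimum is attained, and that the objective is smooth with positive definite Hessian.

Proof of Theorem 2: Let $\bar w=\sum_{i\in F}w_i\le1$. Direct multiplication shows that

$$(2D_{w_F}-w_Fw_F')^{-1}=\tfrac12D_{w_F}^{-1}+\frac{\mathbf 1\mathbf 1'}{2(2-\bar w)}.$$

Thus $(e_j-e_l)'Q(e_j-e_l)\le d_{jl}/2$, where the $e_j$ are the coordinate vectors.

Take a group of size $k$. The orthogonal projection onto the vectors that are supported on the group and sum to zero is $k^{-1}\sum_{j<l}(e_j-e_l)(e_j-e_l)'$. The trace of $Q$ compressed to this subspace is therefore at most $(k-1)d/4$.

The subspaces for different groups are orthogonal and have total dimension $K-M_d$. By eigenvalue interlacing, the $K-M_d$ smallest eigenvalues of $Q$ sum to at most $(K-M_d)d/4$. The function $y\mapsto\log(1+s/y)$ is positive, decreasing and convex, so Jensen's inequality finishes the proof. ∎

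Proof of Theorem 4: Index $2^p$ strata by $h\in\{-1,1\}^p$. For small $\varepsilon>0$ take $c_h=1$, $a_{jh}=1+\varepsilon h_j$ and $r=2t/\varepsilon^2$. Let $v_j=\exp(-E_j/r)$, with the $E_j$ independent standard exponential variables. These tolerances have order $r$.

Put $\beta=\lambda^*/\sum_j\lambda_j^*$. By (3), $n_h^*$ is proportional to $(1+\varepsilon\beta'h)^{1/2}$. All the following expansions are uniform in $\beta$. For binding $j$ and $l$,

$$w_h=2^{-p}(1+O(\varepsilon)),\qquad P_{jh}-P_{lh}=2^{-p}\big(\varepsilon(h_j-h_l)+O(\varepsilon^2)\big).$$

Hence $M_d=1$ for a nonrandom $d=2\varepsilon^2+O(\varepsilon^3)$, and $(r+1)d/4\to t$.

Up to a factor common to all $j$, the variance $V_j(n^*)$ equals

$$2^{-p}\sum_h\frac{1+\varepsilon h_j}{(1+\varepsilon\beta'h)^{1/2}}=1+\tfrac38\varepsilon^2\beta'\beta-\tfrac12\varepsilon^2\beta_j+O(\varepsilon^3).$$

So, for some $\tau$ not depending on $j$,

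$$r\log(V_j(n^*)/v_j)=E_j-t\beta_j-\tau+O(\varepsilon).$$

The left side is at most zero, and is zero if $\beta_j>0$. It follows that $t\beta_j=(E_j-\tau)_++O(\varepsilon)$. Thus $\tau$ tends to the root $\tau_0$ of $\sum_j(E_j-\tau_0)_+=t$. Almost surely no $E_j$ equals $\tau_0$, and then $B=\{j:E_j>\tau_0\}$ for all small $\varepsilon$.

Order the variables as $E_{(1)}>\dots>E_{(p)}$. For $1\le k<p$, the limiting set has more than $k$ elements exactly when

$$t>\sum_{j\le k}(E_{(j)}-E_{(k+1)})=\sum_{j\le k}j\,(E_{(j)}-E_{(j+1)}).$$

The terms of the last sum are independent standard exponentials (Rényi, 1953), so this event has probability $\Pr(Y\ge k)$. ∎

If all $v_j=1$ in this example, symmetry makes all $p$ constraints bind, however small $\varepsilon$ is. Thus Theorem 3 has no counterpart for arbitrary fixed tolerances.

## THE ALGORITHM

The algorithm keeps a vector $\lambda\ge0$, initially zero, and the allocation $n(\lambda)$. Let $\lambda^{-j}$ denote $\lambda$ with its $j$-th entry set to zero.

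*Step $j$* replaces $\lambda$ by any maximizer of $G$ on the cone

$$\{\beta\lambda^{-j}+\gamma e_j:\ \beta,\gamma\ge0\}.$$

A *cycle* first takes whichever one of the $p$ steps gives the largest $G$, and then takes steps $1,2,\dots,p$ in order. Steps are assumed to be exact. A maximizer exists because (1) can be satisfied with all variance constraints strict, so that $G(\lambda)\to-\infty$ as $|\lambda|\to\infty$.

As in Bethel (1986), a step is an allocation problem with just two constraints: one variable and one aggregate. There are three changes.

1. The bounds on the sample sizes are built into (3).
2. Variable $j$ is removed from the aggregate before it is reconsidered, so its weight can return to zero. This is a form of the away step of Wolfe (1970).
3. The largest-cost rule, which Bethel uses for the starting value, is used at the start of every cycle.

The derivative of $G$ at $\lambda$ in a direction $u\ge0$ is $\sum_lu_l(V_l(n(\lambda))-v_l)$, possibly $+\infty$. Suppose that step $j$ leads from $\lambda$ to $\lambda^+$, with allocation $n^+$. The first-order conditions along the two edges of the cone give

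$$V_j(n^+)\le v_j,\quad\text{with equality if }\lambda_j^+>0, \tag{8}$$

$$\sum_l\lambda_l(V_l(n^+)-v_l)\le0,\qquad C(n^+)=G(\lambda^+)\ge G(\lambda). \tag{9}$$

## CONVERGENCE OF THE ALGORITHM

Define

$$\tilde P_{ji}=\frac{w_i}{\max(w_i,b_i^*)}P_{ji},\qquad H^*=\max_j\sum_i\frac{\tilde P_{ji}^2}{w_i}.$$

Notice that $\tilde P_{ji}=P_{ji}$ unless stratum $i$ is completely enumerated. The number $H^*$ depends only on the optimum. It is large when some variable draws much of its variance from strata that receive little of the budget.

For a general $\lambda\ge0$ write

$$\mu_j=\frac{\lambda_jv_j}{C^*},\qquad g=1-\frac{G(\lambda)}{C^*},\qquad z_i=\frac{n_i(\lambda)}{n_i^*}.$$

With $\sigma_j=1-V_j(n^*)/v_j$ denoting the slack at the optimum,

$$\frac{V_j(n(\lambda))}{v_j}-1=\sum_iP_{ji}\Big(\frac1{z_i}-1\Big)-\sigma_j. \tag{10}$$

Fix $0<q\le1\le H$. Call $v$ *stable* if the following hold for every $j$:

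- (S1) If $\alpha_j=0$, then $\sigma_j>(qH)^{1/2}$.
- (S2) If $\alpha_j>0$, then $g\ge q\min\{1,(\mu_j/\alpha_j-1)^2\}$ for all $\lambda\ge0$.

The signs $\lesssim$ and $\gtrsim$ denote inequality up to a positive absolute constant. Again two results are stated first and proved afterward.

**Theorem 5.** If the tolerances have order $r$, then

$$\Pr(H^*\le H\text{ and }v\text{ is not stable})\lesssim(r+1)^2H^{3/2}q^{1/2}.$$

**Theorem 6.** Suppose that $H^*\le H$ and $v$ is stable, and let $0<\varepsilon<1$. After any number of cycles

$$k\ge(H/q)\big(130+24\log(1/\varepsilon)\big),$$

the positive entries of $\lambda$ are exactly those in $B$, and $|z_i-1|\le\varepsilon$ for every stratum.

**Theorem 7.** There is an absolute constant $c_0$ with the following property. Let the tolerances have order $r$, and let $H\ge1$ and $0<\delta<1$. Outside an event of probability at most $\delta$, the condition $H^*\le H$ implies that, for all $0<\varepsilon<1$, after any number of cycles

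$$k\ge c_0\,(r+1)^4H^4\,\delta^{-2}\log(e/\varepsilon),$$

the positive entries of $\lambda$ are exactly those in $B$, and every $n_i(\lambda)$ is within relative error $\varepsilon$ of $n_i^*$.

Proof: Take $q$ to be a sufficiently small absolute multiple of $\delta^2(r+1)^{-4}H^{-3}$ in Theorems 5 and 6. ∎

Two lemmas are used in proving Theorems 5 and 6. The second is a form of the Hardy–Littlewood maximal inequality.

**Lemma 1.** Let $n=n(\lambda)$. If $m\le\hat n\le N$ and $\sum_l\lambda_l(V_l(\hat n)-v_l)\le0$, then

$$C(\hat n)-G(\lambda)\ge\sum_ic_i(\hat n_i-n_i)^2/\hat n_i.$$

Proof: Put $y=A'\lambda$. The left side is at least the sum over $i$ of

$$c_i\hat n_i+\frac{y_i}{\hat n_i}-c_in_i-\frac{y_i}{n_i}=\frac{c_i(\hat n_i-n_i)^2}{\hat n_i}+(y_i-c_in_i^2)\Big(\frac1{\hat n_i}-\frac1{n_i}\Big).$$

The last product is nonnegative by (3). If $n_i$ or $\hat n_i$ is zero, then $y_i=n_i=0$ and the term is $c_i\hat n_i$, as required. ∎

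**Lemma 2.** Let $\psi$ be nondecreasing on the real line, with values in $[0,R]$. The set of $u$ such that $|\psi(\hat u)-\psi(u)|\ge\Theta|\hat u-u|$ for some $\hat u\ne u$ has outer measure at most $5R/\Theta$.

Proof: The closed intervals with endpoints $u,\hat u$ cover the set, and any disjoint family of them has total length at most $R/\Theta$. Apply Vitali's covering lemma. ∎

The next proof varies one tolerance at a time, as in the gap estimates of Beier and Vöcking (2006) and Kelner and Spielman (2006). Each failure is charged to the weight $\alpha_j$, which avoids a factor $p$.

Proof of Theorem 5: Put $\theta=1/(r+1)$ and $\eta=(qH)^{1/2}$. Assume $\eta\le\theta/100$, since otherwise the bound is trivial.

Fix $j$ and all tolerances except $v_j=e^u$, and regard the optimal quantities as functions of $u$. Where the multipliers are not unique, choose any. By (4) and (5), $\lambda_j^*(u)$ is nonincreasing and $\log C^*(u)$ has Lipschitz constant one. Thus $e^u/C^*(u)$ changes by a factor of at most $e^{2h}$ over an interval of length $h$.

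*Tightening a constraint gives it weight.* The first claim is that, for $h>0$,

$$H^*(u)\le H\ \text{ and }\ 8\sigma_j(u)\le h\le3\quad\Longrightarrow\quad\alpha_j(u-h)\gtrsim h/H. \tag{11}$$

Let $\nu=1-e^{-h}$, so that $\nu\ge h/4\ge2\sigma_j(u)$. Let $\hat z_i=n_i^*(u-h)/n_i^*(u)$. With $P$ and $w$ evaluated at $u$,

$$\sum_iP_{ji}(1-1/\hat z_i)\ge\nu-\sigma_j(u)\ge\nu/2.$$

A positive term in this sum has $\hat z_i>1$. For such a term $P_{ji}=\tilde P_{ji}$ and $(1-1/\hat z_i)^2\le(\hat z_i-1)^2/\hat z_i$. The Cauchy–Schwarz inequality, Lemma 1 and (5) give, in turn,

$$\frac{\nu^2}{4H}\le\sum_i\frac{w_i(\hat z_i-1)^2}{\hat z_i}\le\frac{C^*(u-h)-C^*(u)}{C^*(u)}\le\frac{\lambda_j^*(u-h)\,e^u\nu}{C^*(u)}\le e^6\nu\,\alpha_j(u-h).$$

This proves (11).

*Bad points occupy little length.* Call $u$ *bad* if $H^*(u)\le H$ and (S1) or (S2) fails for this $j$. Every bad point has $\sigma_j\le\eta$. Let $J$ be an interval of length $\theta$. The second claim is that the bad points of $J$ have measure $\lesssim\eta$.

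Set $a=\eta/H$, so that $q/a=\eta$. Suppose that $u-h<u$ are bad points of $J$, both with $\alpha_j\le a$. By (11), either $h<8\eta$ or $h\lesssim aH=\eta$. Such points therefore lie in an interval of length $\lesssim\eta$.

For the remaining points, fix $u_0\in J$ and put

$$\Lambda(u)=\lambda_j^*(u)e^{u_0}/C^*(u_0),\qquad \psi=\min(1/\Lambda,\ 2e^2/a).$$

Then $\psi$ is nondecreasing, and $e^{-2}\alpha_j\le\Lambda\le e^2\alpha_j$ on $J$.

Let $u\in J$ be bad with $\alpha_j=\alpha_j(u)>a$. Since (S2) fails, some $\lambda$ has $g<q\xi^2$, where $\xi=\min(1,|\mu_j/\alpha_j-1|)>0$. Choose $h$ with the sign of $\alpha_j-\mu_j$ and with

$$|h|=2q\xi/\alpha_j\le2\eta.$$

Put $\hat u=u+\log(1+h)$. Weak duality at $\hat u$, applied to $\lambda$, gives

$$\frac{C^*(\hat u)}{C^*(u)}\ge1-g-\mu_jh>1-\alpha_jh+\tfrac12\xi\alpha_j|h|.$$

On the other hand (5) gives

$$\frac{C^*(\hat u)}{C^*(u)}\le1-\alpha_jh\,\frac{\Lambda(\hat u)}{\Lambda(u)}.$$

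Hence $|\Lambda(\hat u)/\Lambda(u)-1|>\xi/2$. Because $\psi(u)=1/\Lambda(u)\le e^2/a$, it follows that

$$|\psi(\hat u)-\psi(u)|\ge\tfrac13\xi\psi(u)\gtrsim\xi/\alpha_j\gtrsim|\hat u-u|/q.$$

By Lemma 2 these points have measure $\lesssim q/a=\eta$. The second claim is proved.

*Charging the failures.* Let $\pi(u)=\rho(v)e^u$, and let $J^-=J-2\theta$. By (2), $\pi(u)e^{-ru}$ is nonincreasing, so $\sup_J\pi\le e^3\inf_{J^-}\pi$. If $J$ contains a bad point, (11) shows that $\alpha_j\gtrsim\theta/H$ throughout $J^-$. In that case

$$\int_{J\cap\text{bad}}\pi\ \lesssim\ \frac\eta\theta\int_{J^-}\pi\ \lesssim\ \frac{\eta H}{\theta^2}\int_{J^-}\alpha_j\,\pi.$$

Sum over a partition of the line into intervals $J$, and integrate over the other tolerances. The probability of a bad point for $j$ is $\lesssim\eta H\theta^{-2}E\alpha_j$. Summing over $j$ and using (4) completes the proof. ∎

Proof of Theorem 6: No step increases $g$. The argument has three stages.

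*Approach.* At the start of a cycle $G(\lambda)=C(n(\lambda))$, so $g=\sum_iw_i(1-z_i)$. Suppose $g>0$. Put $y_i=\min(1/z_i,2)$, and note that $y_i-1\ge1-z_i$. If $b_i^*<w_i$, then $z_i\ge1$ and $y_i-1\le0$. Therefore

$$\sum_j\alpha_j\sum_i\tilde P_{ji}(y_i-1)=\sum_i\min(w_i,b_i^*)(y_i-1)\ge g.$$

By (4), some $j$ with $\alpha_j>0$ has $\sum_i\tilde P_{ji}(y_i-1)\ge g$.

Let $z^+$ and $g^+$ result from step $j$. By (8) and (10), $\sum_iP_{ji}(1/z_i^+-1)\le0$. This remains true with $\tilde P$ in place of $P$, since $\tilde P_{ji}<P_{ji}$ forces $z_i^+\le1$. Thus

$$g\le\sum_i\tilde P_{ji}(y_i-1/z_i^+).$$

A positive term has $z_i^+>\max(z_i,\tfrac12)$, which implies

$$(y_i-1/z_i^+)^2\le8(z_i^+-z_i)^2/z_i^+.$$

The Cauchy–Schwarz inequality, Lemma 1 and (9) now give $g^2\le8H(g-g^+)$. The first step of the cycle does at least as well as step $j$. So each cycle increases $1/g$ by at least $1/(8H)$, and $g\le q/16$ after $\lceil128H/q\rceil$ cycles.

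*Identification.* Consider any $\lambda$ with $g\le q/16$. By (S2),

$$|\mu_j/\alpha_j-1|\le(g/q)^{1/2}\le\tfrac14\qquad\text{whenever }\alpha_j>0. \tag{12}$$

Hence $\lambda\ge\lambda^*/2$, and (3) gives $z_i\ge2^{-1/2}$ for all $i$. It also gives $z_i=1$ whenever $b_i^*\ge2w_i$. Over the remaining strata, $\sum P_{ji}^2/w_i\le4H$ for every $j$.

Lemma 1 with $\hat n=n^*$ yields $\sum_iw_i(1-z_i)^2\le g$. Consequently

$$\Big|\sum_iP_{ji}(1/z_i-1)\Big|\le(8Hg)^{1/2}<(qH)^{1/2}.$$

By (S1) and (10), every constraint with $\alpha_j=0$ is now strictly satisfied at every iterate. By (8), the step for such a variable leaves it with zero weight, and the other steps preserve this zero. After one more cycle the support of $\lambda$ is permanently $\{j:\alpha_j>0\}$, which equals $B$ by (S1).

*Geometric convergence.* As a function of $\mu_B$, the gap $g$ is convex and vanishes at $\alpha_B$. Its partial derivatives are $\partial_jg=-\sum_iP_{ji}(1/z_i-1)$. By (12) and (4),

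$$g\le\sum_{j\in B}(\mu_j-\alpha_j)\,\partial_jg\le(g/q)^{1/2}\max_{j\in B}|\partial_jg|.$$

So, unless $g=0$, some $j\in B$ has $|\partial_jg|\ge(gq)^{1/2}$.

Move $\mu_j$ alone to a point minimizing $g$. Along this segment $g\le q/16$, so the estimates of the previous stage hold. In particular $\mu_j$ stays positive, and $\partial_jg$ vanishes at the end of the segment. By (3), $\partial_jg$ has Lipschitz constant at most

$$\sup\sum_{i:\,b_i^*<2w_i}\frac{P_{ji}^2}{2w_iz_i^3}\le6H$$

on the segment. The move therefore lowers $g$ by at least $gq/(12H)$. It lies within the cone of step $j$, so each cycle multiplies $g$ by at most $1-q/(12H)$.

After at least $24(H/q)\log(1/\varepsilon)$ further cycles, $g\le q\varepsilon^2$. Then (12) gives $(1-\varepsilon)\lambda^*\le\lambda\le(1+\varepsilon)\lambda^*$, and (3) gives $|z_i-1|\le\varepsilon$. ∎

## APPLYING THE RESULTS

The algorithm needs no knowledge of $r$, $H$ or $\delta$. The quantities $M_d$ and $H^*$ can be bounded in advance when the variables have comparable patterns of variation. Suppose that all $a_{ji}>0$ and that, for some $\kappa>1$,

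$$\frac{S_{ij}^2}{S_{il}^2}\le\kappa\,\frac{S_{hj}^2}{S_{hl}^2}\qquad\text{for all strata }i,h\text{ and variables }j,l. \tag{13}$$

This places no restriction on the costs, the stratum weights or the scales of the variables.

**Corollary 1.** In the classical model, assume (13) and tolerances of order $r$. Put

$$t=\frac{(r+1)(\kappa-1)^2}{4\max(4,\kappa)}.$$

Then $E\zeta^{K-1}\le e^{t(\zeta-1)}$ for $\zeta\ge1$, and $EK\le1+t$. Moreover $H^*\le\kappa$ always, so Theorem 7 applies with $H=\kappa$.

Proof: The binding profiles are probability vectors, and $w$ is a convex combination of them. Every profile has sum at most one. By (13), $P_j\le\kappa P_l$ for every $j$ and every binding $l$. Hence $P_j\le\kappa w$ and $H^*\le\kappa$.

For binding $j$ and $l$, the ratios $P_{ji}/P_{li}$ lie in some interval $[u,\kappa u]$ and have mean one under $P_l$. Their variance therefore satisfies

$$\sum_i\frac{(P_{ji}-P_{li})^2}{P_{li}}\le(\kappa u-1)(1-u)\le\frac{(\kappa-1)^2}{4\kappa}. \tag{14}$$

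Since $w\ge P_l/\kappa$, this gives $d_{jl}\le(\kappa-1)^2/4$. The left side of (14) is convex in $P_l$, so the final bound also holds with $w$ in place of $P_l$. The triangle inequality then gives $d_{jl}\le(\kappa-1)^2/\kappa$. Apply Theorem 3 with $M_d=1$. ∎

The illustration in the Summary has $\kappa=4$ and $r=1$, so $t=9/8$. In that case seven or more constraints bind with probability below 0.01.

With finite populations, suppose that (13) holds and $m=0$, and consider the event that all optimal sampling fractions are at most one half. There $\sum_j\alpha_j\ge\frac12$ and $\sum_iP_{ji}\le2$. The same comparison of profiles gives $P_j\le2\kappa w$, whence $H^*\le4\kappa$ and $d_{jl}\le8\kappa+1$.

Surveys are often designed for a selection of their variables. The next result concerns a variable that was left out. Its argument is that of Calafiore and Campi (2005), whose general bound has $L$ in place of $1+t$.

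**Corollary 2.** In the classical model, let $p+1$ pairs, each a row of $A$ and its tolerance, be exchangeable. Suppose that (13) holds almost surely and that, given $A$, the tolerances have order $r$. Then the optimum for the first $p$ variables violates the last constraint with probability at most $(1+t)/(p+1)$, with $t$ as in Corollary 1.

Proof: If the last constraint is violated, it binds in the problem with all $p+1$ variables. By exchangeability, the probability that it binds is $EK/(p+1)$. ∎

Lognormal tolerances do not satisfy (2), but (7) covers them at the price of a logarithmic factor.

**Corollary 3.** In any problem (1), let the $\log v_j$ be independent normal variables with arbitrary means and standard deviation $\omega$. Then

$$E(K-M_d)\le\frac d4\Big(1+\frac{\sqrt{2\log(p+1)}}{\omega}\Big).$$

Proof: Write $\log v_j=E\log v_j-\omega Z_j$ and $Z=\max(0,Z_1,\dots,Z_p)$. Put $u_j=\log(1+s\alpha_j)$, so that $\sum_ju_j\le s$. Then

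$$\frac{\rho(T(v))}{\rho(v)}\prod_j(1+s\alpha_j)^{-2}=\exp\Big\{-\sum_j\Big(u_j+\frac{u_jZ_j}\omega+\frac{u_j^2}{2\omega^2}\Big)\Big\}.$$

By (7), Theorem 2 and Jensen's inequality,

$$E(K-M_d)\,\log(1+4s/d)\le s(1+EZ/\omega)+s^2/(2\omega^2).$$

Let $s\to0$ and use $EZ\le\sqrt{2\log(p+1)}$. ∎

## CONCLUSIONS

For tolerances of order $r$, many constraints are likely to bind only when the variables differ substantially in how their variance is spread over the strata. The excess over one constraint per group of similar variables obeys a sharp Poisson bound. When $H^*$ is bounded, the modified pairwise search finds the binding set and each stratum sample size, with high probability, in a number of cycles that involves neither $p$ nor $L$.

The results concern real-valued sample sizes and random tolerances. Theorem 7 assumes exact steps and is not a statement about the unmodified 1986 algorithm. Its powers of $r+1$, $H$ and $\delta$ are not claimed to be best possible. It remains open whether a comparable bound holds without the largest-cost step in each cycle.
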